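\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\GS}{\textsc{GraphSAT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bl}{\operatorname{bl}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rw}{\rightsquigarrow}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{A complete local rewriting theorem for \textsc{GraphSAT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A multi-hypergraph is totally satisfiable if every choice of signs on its
edges gives a satisfiable boolean formula. The local rewriting theorem of
Karve and Hirani gives one way of replacing the neighborhood of a vertex
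that preserves this property whatever the surrounding graph may be. We
determine all finite replacements with this feature, for arbitrary pieces
of a graph. The necessary and sufficient condition compares solution sets
on the boundary of the piece up to coordinatewise maps of the boolean cube.
It rests on an exact description of the boundary behaviors that graphs can
have. We deduce that a piece with $k$ boundary vertices can be replaced by
a single simple $3$-uniform graph with $2^{2^k+O(k)}$ edges, which is
optimal up to the $O(k)$ term, and that validity of rewrite rules is
$\Pi_4^p$-complete. We also address questions left by Karve and Hirani. An
interior vertex of a triangulated surface can be rewritten, in all
surrounding graphs, as a union of graphs on its neighbors exactly when it
lies in three triangles. Finally, any finite list of valid rules on edges
of size at most three, each of which lowers the number of edges or removes
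the whole nonempty interior of its left side, leaves infinitely many
irreducible minimal unsatisfiable graphs.
\end{abstract}

\maketitle

\section{Introduction}

We characterize the rewrite rules that are valid for \GS. This decision
problem asks whether every formula in conjunctive normal form (Cnf)
supported on a given multi-hypergraph is satisfiable. A rewrite rule
replaces a piece of the graph, attached to the rest along a set $B$ of
boundary vertices, by another piece or by a union of pieces. The rule is
\emph{valid} if it preserves the answer for every choice of the rest of the
graph.

Our main result is Theorem~\ref{thm-main}, the complete local rewriting
theorem. The \emph{trace} $\tr(x)$ of a Cnf $x$ is the set of assignments
to $B$ that extend to a model of $x$. A \emph{fold} is a map from
$\{0,1\}^B$ to itself that acts on each coordinate separately. We prove
that a rule is valid if and only if, for every Cnf $x$ on either side,
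there are a Cnf $y$ on the other side and a fold $\varphi$ with
\[
  \tr(y)\subseteq\varphi(\tr(x)).
\]
When this condition fails, a simple $3$-uniform graph with $2^{O(|B|)}$
edges tells the two sides apart.

Karve and Hirani found the obstructions to total satisfiability for edges
of size at most two in \cite{KH20}. For larger edges their main tool is the
following result, which applies Davis--Putnam elimination \cite{DP} to all
the Cnfs on a graph at once.

\begin{theorem*}[Theorem 3.5 in \cite{KH21}]
If $v$ has degree at least two in $\g g$, then $\g g$ has the same
satisfiability status as
$\bigcup(\g h_1\vee\g h_2)\wedge\operatorname{rest}(\g g,v)$, the union
being over the partitions $\{\g h_1,\g h_2\}$ of the link of $v$ into two
parts.
\end{theorem*}

Here the link consists of the edges through $v$ with $v$ removed, the rest
consists of the other edges, and $\vee$ and $\wedge$ act on all pairs of
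Cnfs. This theorem supplies rules at a single vertex, and it corresponds to
taking $\varphi$ to be the identity. Its right side need not be a union of
graphs, and it gives no means of showing that a desired rule does not
exist. The necessity half of Theorem~\ref{thm-main} provides such a means.
We use it for the questions in \cite[\S8.1]{KH21} about $n\geq4$ triangles
around a vertex and about finiteness of the set of irreducible
obstructions.

The difficulty in proving necessity is that a surrounding graph does not
come with signs. A graph designed to test one formula also supports many
unintended ones. Theorem~\ref{thm-real} shows that folds are the only
unintended behavior that cannot be avoided.

The closest earlier work on controlling freely chosen signs is by Szeider
\cite{Sz}. He studied total satisfiability under the name
\emph{var-satisfiability} and proved that recognizing it is
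$\Pi_2^p$-complete. That theorem concerns the status of one whole graph,
whereas ours concern the behavior of a piece in all graphs. Comparing
pieces in all contexts is the Myhill--Nerode point of view; see \cite{vB}
for hypergraphs. It yields finite reduction systems for monadic
second-order properties of graphs of bounded treewidth \cite{ACPS}. Jansen
and Wulms \cite{JW} obtained lower bounds on replacement gadgets for
problems such as independent set by realizing and then counting boundary
behaviors. We follow their strategy in Theorem~\ref{thm-size}.

Section~\ref{sec-def} fixes notation, and Section~\ref{sec-main} proves the
realization and rewriting theorems. Section~\ref{sec-rules} determines how
large replacements must be and how hard rules are to check.
Section~\ref{sec-min} treats irreducible unsatisfiable graphs, and
Section~\ref{sec-tri} treats vertices of triangulations.
Section~\ref{sec-conc} lists some remaining questions.

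\section{Definitions and notation}\label{sec-def}

\subsection{Graphs as sets of Cnfs}

A \emph{graph} is a finite multiset of nonempty finite sets, called
\emph{edges}. An edge of size one is a \emph{loop}. A graph is
\emph{simple} if no edge is repeated, and \emph{$3$-uniform} if all edges
have size three. We write $|\g g|$ for the number of edges and $\|\g g\|$
for the sum of their sizes. As in \cite{KH21}, $(ab)^2(bcd)$ denotes the
graph with two copies of $\{a,b\}$ and one of $\{b,c,d\}$.

A \emph{Cnf on $\g g$} has one clause for each edge, obtained by giving a
sign to each vertex of that edge. We identify $\g g$ with the set of these
Cnfs. A \emph{union of graphs} means the union of finitely many (at least
one) of these sets. A nonempty set of Cnfs is \emph{totally satisfiable} if
all its members are satisfiable, and is \emph{unsatisfiable} otherwise.

\begin{remark}
In \cite{KH21}, parallel edges must receive distinct clauses, and a graph
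for which this is impossible counts as unsatisfiable. We allow equal
clauses. This changes the status of no graph, because exchanging a
repeated clause for an unused one can only destroy models.
\end{remark}

\subsection{Boundaries and rewrite rules}

Fix a finite set $B$ of \emph{boundary} vertices, and put $k=|B|$ and
$\Omega=\{0,1\}^B$. All other vertices are \emph{interior}. The
\emph{trace} $\tr(x)$ of a Cnf $x$ is the set of points of $\Omega$ that
extend to models of $x$. Its \emph{blocked set} is
$\bl(x)=\Omega\setminus\tr(x)$. The \emph{profile} of a set $X$ of Cnfs is
\[
  \cP(X)=\{S\subseteq\Omega \mid S\subseteq\bl(x)\text{ for some }x\in X\}.
\]

Let $X$ and $Y$ be finite nonempty sets of Cnfs. A \emph{context} is a
graph $\g s$ whose interior vertices occur in neither $X$ nor $Y$. Put
$\g s\wedge X=\{w\wedge x\mid w\in\g s,\ x\in X\}$. For $w\in\g s$ and
$x\in X$,
\begin{equation}\label{eq-glue}
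  w\wedge x\text{ is unsatisfiable}\iff\tr(x)\subseteq\bl(w).
\end{equation}
We write $X\preceq Y$ if $\g s\wedge Y$ is unsatisfiable for every context
$\g s$ for which $\g s\wedge X$ is. The rule $X\rw Y$ is \emph{valid} if
$X\preceq Y$ and $Y\preceq X$. By \eqref{eq-glue}, a rule whose sides have
equal profiles is valid.

\subsection{Folds}

A \emph{fold} is a map $\varphi:\Omega\to\Omega$ of the form
$\varphi(\alpha)_a=\varphi_a(\alpha_a)$, where each $\varphi_a$ is one of
the four maps $\{0,1\}\to\{0,1\}$. A composition of folds is a fold. A
bijective fold is a \emph{flip}. Every other fold has its image in a
\emph{facet}, that is, a set $\{\alpha\mid\alpha_a=i\}$.

\begin{lemma}\label{lem-fold}
For every Cnf $w$ on a graph $\g s$ and every fold $\varphi$, there is a
Cnf $w^\varphi$ on $\g s$ with $\varphi(\bl(w))\subseteq\bl(w^\varphi)$.
\end{lemma}

\begin{proof}
For $a\in B$ and $i\in\{0,1\}$, replace each occurrence of the literal that
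is false at $a=i$ by the literal that is false at $a=\varphi_a(i)$. Let
$\beta$ be an assignment to the interior. If $(\alpha,\beta)$ falsifies a
clause of $w$, then $(\varphi(\alpha),\beta)$ falsifies the corresponding
new clause.
\end{proof}

\subsection{Passing to simple 3-uniform graphs}

We need the fact that smoothing and thickening of edges
\cite[\S4.2 and \S6.1]{KH21} preserve profiles.

\begin{lemma}\label{lem-unif}
From a graph $\g g$ one can compute in polynomial time a simple $3$-uniform
graph with the same profile and at most $6\|\g g\|$ edges.
\end{lemma}

\begin{proof}
Suppose an interior vertex $v$ lies in exactly two edges $e$ and $f$, and
$e'=(e\cup f)\setminus\{v\}$ is nonempty. Eliminating $v$ from clauses on
$e$ and $f$ gives either a tautology or a clause on $e'$, and every clause
on $e'$ arises in this way. Hence \emph{smoothing} $v$, that is, replacing
$e$ and $f$ by $e'$, preserves the profile.

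Using new interior vertices each time, replace each loop $(a)$ by
$(av)^2$, and each original edge $(a_1\cdots a_t)$ with $t\ge2$ by
$(a_1v_1)(v_1a_2v_2)\cdots(v_{t-1}a_t)$. Then replace each edge $(ab)$ of
size two by $(abc)(acd)(bcd)$, with $c$ and $d$ new. The result is simple
and $3$-uniform, and has the stated size. Smoothing the vertices $d$, then
the vertices $c$, and then the other new vertices recovers $\g g$.
\end{proof}

\section{Local rewriting in graphs}\label{sec-main}

We first build a graph that subjects one choice of signs to several tests.
We use the tests to prescribe signs, and then to realize every profile that
Lemma~\ref{lem-fold} permits.

\subsection{Switching between subgraphs}

For a Cnf $x$ on $\g h$ and a subgraph $\g h'$, let $x|\g h'$ consist of
the clauses on the edges of $\g h'$. Parallel edges are treated as distinct
objects.

\begin{lemma}\label{lem-switch}
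Let $\g h_1,\dots,\g h_N$ be nonempty subgraphs of $\g h$, with $N\ge1$.
One can compute in polynomial time a graph $\g g$ such that
\[
  \cP(\g g)=\Big\{S \;\Big|\; S\subseteq\bigcap_{j=1}^N\bl(x|\g h_j)
  \text{ for some Cnf $x$ on }\g h\Big\}
\]
and $\|\g g\|=O\big(\|\g h\|+\sum_j|\g h_j|\log(2|\g h_j|)\big)$.
\end{lemma}

\begin{proof}
Let $\ell_j$ be the least integer with $2^{\ell_j}>|\g h_j|$. Take a new
interior vertex $u_e$ for each edge $e$ of $\g h$. For each $j$ take a new
interior vertex $t_j$ and a set $V_j$ of $2\ell_j$ new interior vertices.
The edges of $\g g$ are
\[
  e\cup\{u_e\}\ \ (e\in\g h),\qquad
  \{u_e\}\cup V_j\ \ (e\in\g h_j),\qquad
  \{v,t_j\}\ \ (v\in V_j),\qquad
  \{t_1,\dots,t_N\}.
\]
The size bound is immediate.

Given a Cnf $x$ on $\g h$ with clauses $x_e$, put on these edges the
clauses
\[
  x_e\vee u_e,\qquad \neg u_e\vee\bigvee_{v\in V_j}\neg v,\qquad
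  v\vee\neg t_j,\qquad t_1\vee\dots\vee t_N.
\]
In any model some $t_j$ is true. Then all of $V_j$ is true, $u_e$ is false
for every $e\in\g h_j$, and $x|\g h_j$ is satisfied. So this Cnf blocks
$\bigcap_j\bl(x|\g h_j)$.

Conversely, let $y$ be any Cnf on $\g g$. Deleting the variables $u_e$ from
the clauses of the first kind gives a Cnf $x$ on $\g h$. It suffices to
show that $\tr(x|\g h_j)\subseteq\tr(y)$ for each $j$. Start with an
assignment to $B$ and the vertices of $\g h$ that satisfies $x|\g h_j$, and
extend it as follows.
\begin{enumerate}
\item Use $t_j$ to satisfy the clause on $\{t_1,\dots,t_N\}$. Use each
$v\in V_j$ to satisfy the clause on $\{v,t_j\}$.
\item For $e\in\g h_j$, the clause on $e\cup\{u_e\}$ is already satisfied.
Use $u_e$ to satisfy the clause on $\{u_e\}\cup V_j$.
\item For $e\notin\g h_j$, use $u_e$ to satisfy the clause on
$e\cup\{u_e\}$.
\item For $i\ne j$, choose $t_i$ to satisfy at least half of the clauses on
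the edges $\{v,t_i\}$ with $v\in V_i$. Satisfy each of the others by its
vertex $v$. At least $\ell_i$ vertices of $V_i$ remain unassigned. Each of
the $|\g h_i|<2^{\ell_i}$ clauses on the edges $\{u_e\}\cup V_i$ excludes
at most one assignment to them, so some assignment satisfies all these
clauses.
\end{enumerate}
No vertex is assigned twice, and every clause of $y$ is satisfied.
\end{proof}

\subsection{Prescribing signs}

\begin{lemma}\label{lem-fix}
Let $\Psi$ be a Cnf on a graph $\g p$ all of whose vertices are interior.
Let $\g f$ be a nonempty graph, which may share vertices with $\g p$, and
let $n=\|\g p\|+\|\g f\|$. One can compute in polynomial time a simple
$3$-uniform graph with $O(n\log(2n))$ edges whose profile is
$\cP(\{\Psi\wedge x\mid x\in\g f\})$.
\end{lemma}

\begin{proof}
Let $\g h$ consist of the edges of $\g f$, the edges of $\g p$, and two
further loops $\lambda_u,\lambda_{\neg u}$ at each vertex $u$ of $\g p$.
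Apply Lemma~\ref{lem-switch} to the following subgraphs:
\begin{itemize}
\item the \emph{main} subgraph, formed by $\g f$ and $\g p$;
\item for each vertex $u$ of $\g p$, a \emph{test} formed by $\lambda_u$
and $\lambda_{\neg u}$;
\item for each clause $C$ of $\Psi$, a \emph{test} formed by the edge of
$C$ and the loops $\lambda_{\neg l}$ for the literals $l$ of $C$.
\end{itemize}
A test has no boundary vertices. So it blocks $\Omega$ if its Cnf is
unsatisfiable, and blocks nothing otherwise.

If we put $\Psi$ on $\g p$ and the clause $l$ on each $\lambda_l$, then all
tests are unsatisfiable, whatever we put on $\g f$. Conversely, suppose a
Cnf on $\g h$ makes all tests unsatisfiable. Then $\lambda_u$ and
$\lambda_{\neg u}$ carry opposite literals. Complementing an interior
variable throughout changes no blocked set, so we may assume that each
$\lambda_l$ carries $l$. The test for $C$ now forces the edge of $C$ to
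carry $C$. Thus the main subgraph carries $\Psi\wedge x$ for some
$x\in\g f$. This gives the required profile, and Lemma~\ref{lem-unif}
finishes the proof.
\end{proof}

\subsection{The profiles of graphs}

\begin{thm}\label{thm-real}
A family of subsets of $\Omega$ is the profile of a graph if and only if it
is nonempty and closed under taking subsets and images under folds. More
precisely, for distinct sets $S_1,\dots,S_N\subseteq\Omega$ with $N\geq1$,
the family
\[
  \langle S_1,\dots,S_N\rangle=
  \{S\mid S\subseteq\varphi(S_j)\text{ for some $j$ and some fold }\varphi\}
\]
is the profile of a simple $3$-uniform graph with at most $N2^{c(k+1)}$
edges, where $c$ is an absolute constant.
\end{thm}

\begin{proof}
The conditions are necessary by Lemma~\ref{lem-fold}, so it remains to
prove the second statement. Take a set $Z$ of
$\max(1,\lceil\log_2N\rceil)\le2^k$ interior vertices. Relist the given
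sets, with repetitions, as $S_\zeta$ for $\zeta\in\{0,1\}^Z$. Let
$C_\zeta$ be the clause on $Z$ that is falsified only by $\zeta$. For each
$a\in B$ take interior vertices $a^0$ and $a^1$, and put
\[
  \Psi=\bigwedge_{\zeta}\ \bigwedge_{p\in S_\zeta}
  \Big(C_\zeta\vee\bigvee_{a\in B}\neg a^{p_a}\Big).
\]
Let $\g f$ consist of a loop at each vertex of $Z$ and the edges
$\{a,a^i\}$ for $a\in B$ and $i\in\{0,1\}$.

A Cnf $x$ on $\g f$ determines the assignment $\zeta$ that satisfies its
loops. It also determines a fold $\varphi$: let $\varphi_a(i)$ be the value
of $a$ that falsifies the literal of $a$ on the edge $\{a,a^i\}$. We claim
that $\bl(\Psi\wedge x)\subseteq\varphi(S_\zeta)$, with equality if all the
variables $a^i$ are positive in $x$.

Let $\alpha\notin\varphi(S_\zeta)$, and assign $\zeta$ to $Z$. If
$\alpha_a\neq\varphi_a(i)$, the clause on $\{a,a^i\}$ is already satisfied,
and we set $a^i=0$. Otherwise we use $a^i$ to satisfy it. For each
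$p\in S_\zeta$ there is an $a$ with $\alpha_a\ne\varphi_a(p_a)$, and then
$a^{p_a}=0$. So $\Psi$ is satisfied, which proves the inclusion. If all the
$a^i$ are positive in $x$ and $\alpha=\varphi(p)$ with $p\in S_\zeta$, then
$x$ forces $a^{p_a}=1$ for every $a$, and a clause of $\Psi$ fails. This
proves the claim.

Every pair $(\zeta,\varphi)$ arises with all the $a^i$ positive.
Lemma~\ref{lem-fix} therefore gives a graph with the desired profile. Here
$n\le2N\cdot2^k(2^k+k)+2^k+4k$ and $\log_2N\le2^k$, which gives the size
bound.
\end{proof}

\subsection{The complete local rewriting theorem}

\begin{thm}\label{thm-main}
For finite nonempty sets of Cnfs $X$ and $Y$, the following are equivalent.
\begin{enumerate}
\item $X\preceq Y$.
\item For every simple $3$-uniform context $\g s$ with at most $2^{c(k+1)}$
edges, if $\g s\wedge X$ is unsatisfiable then so is $\g s\wedge Y$.
\item For every $x\in X$ there are $y\in Y$ and a fold $\varphi$ with
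$\tr(y)\subseteq\varphi(\tr(x))$.
\end{enumerate}
In particular, $X\rw Y$ is valid if and only if \textup{(3)} holds both as
stated and with $X$ and $Y$ exchanged.
\end{thm}

\begin{proof}
Clearly (1) implies (2).

Assume (2) and let $x\in X$. By Theorem~\ref{thm-real}, there is a context
$\g s$ as in (2) with $\cP(\g s)=\langle\tr(x)\rangle$. Some Cnf on $\g s$
blocks $\tr(x)$, so $\g s\wedge X$ is unsatisfiable by \eqref{eq-glue}.
Hence there are $w\in\g s$ and $y\in Y$ with $\tr(y)\subseteq\bl(w)$. Since
$\bl(w)\in\langle\tr(x)\rangle$, we obtain (3).

Assume (3). Let $\g s$ be any context, and suppose $w\wedge x$ is
unsatisfiable for some $w\in\g s$ and $x\in X$. Choose $y$ and $\varphi$ as
in (3). By \eqref{eq-glue} and Lemma~\ref{lem-fold},
\[
  \tr(y)\subseteq\varphi(\tr(x))\subseteq\varphi(\bl(w))
  \subseteq\bl(w^\varphi).
\]
So $w^\varphi\wedge y$ is an unsatisfiable member of $\g s\wedge Y$.
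\end{proof}

Call a set of Cnfs \emph{free} if the trace of each member is nonempty and
lies in no facet. For free graphs the criterion simplifies.

\begin{cor}\label{cor-free}
Let $X$ and $Y$ be unions of graphs, at least one of which is free. Then
$X\rw Y$ is valid if and only if $\cP(X)=\cP(Y)$.
\end{cor}

\begin{proof}
Equal profiles always give a valid rule. Suppose the rule is valid and,
say, $Y$ is free. Each fold in Theorem~\ref{thm-main}(3) must then be a
flip. Complementing the corresponding boundary variables in $y$ gives
$y'\in Y$ with $\tr(y')\subseteq\tr(x)$. Thus $\cP(X)\subseteq\cP(Y)$, and
$X$ is free as well. The reverse inclusion follows by symmetry.
\end{proof}

\begin{remark}
Let $X$ be the star of a loopless vertex $v$ of degree at least two, and
let $B$ be its set of neighbors. A Cnf in $X$ has the form
$(x_1\vee v)\wedge(x_2\vee\neg v)$, and its trace is that of $x_1\vee x_2$.
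If one part is empty, the trace is $\Omega$ and contains every other trace.
So the identity fold recovers the rule of Karve and Hirani.

Folds that are not flips give further rules. For $B=\{a,b\}$, the rule
$(ab)^2\rw(a)\cup(b)$ is valid. Indeed, a trace on the left has at least
two points and so folds onto a facet, and every facet is a trace on both
sides. The profiles differ, since only the left side can block $\{01,10\}$.
\end{remark}

\begin{remark}
Equi-satisfiability of the two sides does not imply validity, contrary to
item (4) of \cite[Proposition 2.1]{KH21}. The graphs $(a)$ and $(ab)$ are
both totally satisfiable, but the context $(a)$ separates them.
Theorem~\ref{thm-main} gives the exact hypothesis needed there.
\end{remark}

\section{Graph reduction rules}\label{sec-rules}

\subsection{The size of a replacement}

Call two graphs \emph{interchangeable} if the rule between them is valid.
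The asymptotics below are for $k\to\infty$.

\begin{thm}\label{thm-size}
Let the boundary have $k$ vertices.
\begin{enumerate}
\item Every union of graphs can be validly rewritten to a single simple
$3$-uniform graph with at most $2^{2^k+O(k)}$ edges.
\item The number $M_k$ of interchangeability classes of graphs satisfies
$2^k-O(k)\le\log_2\log_2M_k\le2^k$.
\item For some graph, every interchangeable graph with edges of size at
most three has at least $2^{2^k-O(k)}$ edges.
\end{enumerate}
\end{thm}

\begin{proof}
The profile of a union of graphs is closed under subsets and folds, and has
at most $2^{2^k}$ members. So Theorem~\ref{thm-real} gives (1). Counting
families of subsets of $\Omega$ gives the upper bound in (2).

Let $k\ge3$, and let $\mathcal S$ consist of the subsets of $\Omega$ of
size $2^{k-1}+1$ that contain no facet. The flips act on $\mathcal S$ with
at least
\[
  2^{-k}\left(\binom{2^k}{2^{k-1}+1}-k2^k\right)=2^{2^k-O(k)}
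\]
orbits. For each nonempty union $\mathcal U$ of orbits, choose a graph
$\g g_{\mathcal U}$ with profile $\langle\mathcal U\rangle$.

Suppose $\g g_{\mathcal U}\preceq\g g_{\mathcal U'}$, and let
$S\in\mathcal U$. By Theorem~\ref{thm-main}, there are
$y\in\g g_{\mathcal U'}$ and a fold $\varphi$ with
$\tr(y)\subseteq\varphi(\Omega\setminus S)$. Then $|\bl(y)|\ge2^{k-1}+1$.
The only members of $\langle\mathcal U'\rangle$ this large are those of
$\mathcal U'$, so $\bl(y)\in\mathcal U'$. Hence $\tr(y)$ lies in no facet,
and $\varphi$ is a flip. Comparing sizes gives $\bl(y)=\varphi(S)$, so
$S\in\mathcal U'$. Different families $\mathcal U$ therefore give different
classes, which proves (2).

Up to renaming interior vertices, there are at most $(k+3m+1)^{3m}$ graphs
with at most $m$ edges, all of size at most three. If these meet every
class, then $3m\log_2(k+3m+1)\ge2^{2^k-O(k)}$. This implies (3).
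\end{proof}

\subsection{Checking a rule}

Theorem~\ref{thm-main} makes validity decidable with four alternating
blocks of quantifiers. All four are needed unless the polynomial hierarchy
collapses. We use the theorem of Stockmeyer and Wrathall \cite{St,Wr} that
deciding
\begin{equation}\label{eq-qbf}
  \forall\xi\ \exists\eta\ \forall\zeta\ \exists\omega\quad
  \psi(\xi,\eta,\zeta,\omega),
\end{equation}
for a Cnf $\psi$ in four blocks of boolean variables, is
$\Pi_4^p$-complete.

\begin{thm}\label{thm-pi4}
Given a boundary $B$ and graphs $\g g$ and $\g h$, it is $\Pi_4^p$-complete
to decide whether $\g g\rw\g h$ is valid. This remains true for simple
$3$-uniform graphs.
\end{thm}

\begin{proof}
Condition (3) of Theorem~\ref{thm-main} says that for all $x$ there are $y$
and $\varphi$ such that, for every model $\beta$ of $y$, there is a model
$\alpha$ of $x$ with $\beta|_B=\varphi(\alpha|_B)$. Validity is the
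conjunction of two such statements, so it is in $\Pi_4^p$.

For hardness, take an instance of \eqref{eq-qbf} without tautological
clauses or repeated literals. Let $B$ consist of a vertex $b$ and a vertex
$a_l$ for each literal $l$ in the variables $\eta,\zeta$. Identify points
of $\Omega$ with subsets of $B$, and let $L(\eta,\zeta)$ be the set of
those $a_l$ for which $l$ is true. Define
\begin{align*}
 E_\eta&=\{U\mid b\notin U,\text{ or }
    U\setminus\{b\}\subseteq L(\eta,\zeta)\text{ for some }\zeta\},\\
 D_\xi&=\{U\mid b\notin U,\text{ or }
    U\setminus\{b\}\subseteq L(\eta,\zeta)
    \text{ for some $\eta,\zeta,\omega$ satisfying }
    \psi(\xi,\eta,\zeta,\omega)\}.
\end{align*}
These families are closed under subsets. The sets $L(\eta,\zeta)$ are
pairwise incomparable, so $E_\eta\subseteq D_\xi$ if and only if
$\forall\zeta\,\exists\omega\ \psi(\xi,\eta,\zeta,\omega)$.

Regard the variables of $\psi$ as interior, and take an interior copy $a'$
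of each $a\in B$. Put
\[
  \Psi_E=\bigwedge_l(\neg b'\vee\neg a_l'\vee l).
\]
Obtain $\Psi_D$ from $\Psi_E\wedge\bigwedge_{C\in\psi}(\neg b'\vee C)$ by
replacing the variables $\eta,\zeta$ with fresh copies. For fixed $\eta$,
the assignments to the primed variables that extend to models of $\Psi_E$
form $E_\eta$. For fixed $\xi$, those that extend to models of $\Psi_D$
form $D_\xi$. With a new variable $q$, let $\Psi$ be
$(q\vee\Psi_D)\wedge(\neg q\vee\Psi_E)$, distributed into a Cnf.

Apply Lemma~\ref{lem-fix} twice, each time including in $\g f$ the edges
$\{a,a'\}$ for all $a\in B$. To obtain $\g h$, use $\Psi_E$ and add to
$\g f$ a loop at each variable of $\eta$. To obtain $\g g$, use $\Psi$ and
add a loop at $q$ and at each variable of $\xi$ and $\eta$.

In both cases the signs on the loops select a family $D$. For $\g h$ it can
be any $E_\eta$, and for $\g g$ any $E_\eta$ or any $D_\xi$. After a flip
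of the boundary, the clause on each $\{a,a'\}$ is $\neg a\vee a'$ or
$\neg a\vee\neg a'$. Since $D$ is closed under subsets, the trace then
contains $D$, and it equals $D$ if all these clauses are of the first form.
So the profiles consist exactly of the subsets of complements of flips of
the selectable families.

Each $E_\eta$ contains the empty set and all singletons, so $\g h$ is free.
By Corollary~\ref{cor-free}, the rule is valid if and only if every $D_\xi$
contains a flip of some $E_\eta$. Suppose $D_\xi$ contains the flip of
$E_\eta$ in the coordinates $T$, and let $U\in E_\eta$. Then
$U\setminus T\in E_\eta$, so $U\cup T\in D_\xi$, and hence $U\in D_\xi$.
Thus $D_\xi$ contains $E_\eta$ itself. The rule is therefore valid exactly
when \eqref{eq-qbf} is true.
\end{proof}

\section{Minimality of unsatisfiable hypergraphs}\label{sec-min}

Karve and Hirani ask whether only finitely many minimal unsatisfiable
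graphs survive reduction. We answer this for reductions that stay within
$3$\GS, in the following sense. A \emph{$3$-reduction} is a valid rule
$\g g\rw\g h_1\cup\dots\cup\g h_t$, with all edges of size at most three,
such that either
\begin{enumerate}
\item[(a)] every $\g h_i$ has fewer edges than $\g g$, or
\item[(b)] $\g g$ has an interior vertex and no $\g h_i$ has one.
\end{enumerate}
The rule \emph{applies} to a graph if, after an injective renaming of
vertices, that graph is $\g s\wedge\g g$ for some context $\g s$.

\subsection{Forests}

A graph is a \emph{forest} if its vertex-edge incidence graph is acyclic.
The first lemma is the familiar matching argument of \cite{To,AL}.

\begin{lemma}\label{lem-hall}
Let $x$ be a Cnf on a $3$-uniform forest. An assignment to a set $J$ of at
most three vertices extends to a model of $x$, unless $J$ is an edge and
the assignment falsifies its clause. In particular, $3$-uniform forests are
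free.
\end{lemma}

\begin{proof}
Discard the edge $J$ if it is present. Every remaining edge has a vertex
outside $J$. Any $j\ge2$ edges cover at least $2j+1$ vertices, so at least
$2j-2\ge j$ vertices outside $J$. By Hall's theorem, the remaining clauses
can be satisfied using distinct vertices outside $J$.
\end{proof}

The second part of the next lemma is proved by successive restrictions, as
in gate elimination for circuits.

\begin{lemma}\label{lem-forest}
Let $\g g$ be a $3$-uniform forest with $m$ edges in which every interior
vertex has degree at least two. There is a Cnf $x_{\g g}$ on $\g g$ such
that
\begin{enumerate}
\item $\bl(x_{\g g})$ is a maximal member of $\cP(\g g)$;
\item every Cnf $y$ with clauses of size at most three and
$\tr(y)=\tr(x_{\g g})$ has at least $m$ clauses of size three.
\end{enumerate}
\end{lemma}

\begin{proof}
Root each component of the incidence graph at an edge of $\g g$. Every
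vertex has a parent edge, and every interior vertex has a child edge. In
$x_{\g g}$, negate each interior vertex in its child edges and leave all
other literals positive.

A \emph{strand} is a nonempty set $T$ of edges, connected through interior
vertices, such that each interior vertex of $T$ lies in exactly two edges
of $T$, namely its parent and one child. Every edge lies in a strand. To
see this, start with that edge. While some interior vertex lies in only one
chosen edge, add its parent if the parent is missing, and otherwise add a
child. By acyclicity, the added edge meets the earlier ones only in that
vertex.

Let $\partial T$ be the set of boundary vertices of a strand $T$. By
acyclicity, each lies in just one edge of $T$. Resolving along the interior
vertices of $T$ shows that $x_{\g g}$ has no model vanishing on
$\partial T$. We need the following converse.
\begin{quote}
$(*)$ If $J\subseteq\partial T$ and a Cnf $x$ on $\g g$ has no model
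vanishing on $J$, then $J=\partial T$. Moreover, in $x|T$ all boundary
literals are positive and each interior vertex occurs with both signs.
\end{quote}
To prove this, take a minimal set $T'$ of edges such that $x|T'$ has no
model vanishing on $J$. By minimality, vertices in $J$ occur only
positively in $x|T'$, and all its other vertices occur with both signs. So
all leaves of the incidence forest of $T'$ are in $J$. Each edge of $T'$
lies on a path between two such leaves, and hence belongs to $T$. At each
interior vertex of $T'$, both edges of $T$ must belong to $T'$. Thus
$T'=T$, and $(*)$ follows.

Suppose $x\in\g g$ and $\bl(x)\supseteq\bl(x_{\g g})$. Apply $(*)$ to every
strand. All boundary literals of $x$ are positive, and every interior
vertex has opposite signs in its parent and in each child. So $x$ differs
from $x_{\g g}$ only by complementing interior variables. This proves (1).

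Now let $a$ be a boundary vertex that occurs in $\g g$, and let $T$ be a
strand through it. By $(*)$, $x_{\g g}$ has a model vanishing on
$\partial T\setminus\{a\}$. Consequently,
\begin{equation}\label{eq-rel}
  \text{some point of $\tr(x_{\g g})$ becomes blocked when $a$ is changed
  to $0$.}
\end{equation}

We prove (2) by induction on $m$, for all boundaries and rootings. The case
$m=0$ is trivial. Choose an edge $e=\{u,a,b\}$ with no edge below it, where
$a$ and $b$ are children of $e$. Then $a$ and $b$ have degree one, so they
are boundary vertices.

Set $a=0$ and perform unit propagation in $y$, using only its clauses of
size at most two. Every model of $y$ with $a=0$ agrees with each value
obtained. By Lemma~\ref{lem-hall}, such models exist with any one further
boundary value prescribed. So propagation ends without conflict, in a
partial assignment $\rho$ that assigns no other boundary vertex. This
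assignment satisfies every clause of size at most two that it touches. If
it touched no clause of size three, then overwriting any model of $y$ by
$\rho$ would give another model, contrary to \eqref{eq-rel}. Hence
substituting $\rho$ gives a Cnf $y'$ with fewer clauses of size three. Its
trace on $B\setminus\{a\}$ is that of $x_{\g g}$ with $a=0$.

Suppose $u$ is interior and $e$ is its only child. With $a=0$, the clause
on $e$ is $\neg u\vee b$, and the only other occurrence of $u$ is positive.
Eliminating $u$ gives $x_{\g g'}$, where $\g g'$ is obtained by deleting
$e$ and renaming $u$ as the boundary vertex $b$. In all other cases,
substitute also $b=1$ in both $y'$ and $x_{\g g}$. This gives $x_{\g g'}$,
where $\g g'$ is obtained by deleting $e$. Either way, $\g g'$ has $m-1$
edges and satisfies the hypotheses, with the inherited roots. By induction,
$y'$ has at least $m-1$ clauses of size three, so $y$ has at least $m$.
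\end{proof}

\subsection{Infinitely many irreducible graphs}

We use the theorem of Erd\H{o}s and Hajnal \cite{EH} that there are finite
$3$-uniform hypergraphs with arbitrarily large girth and chromatic number.
Here the girth is the least number of edges in a subgraph that is not a
forest, and a coloring must leave no edge monochromatic.

\begin{thm}\label{thm-irr}
For every $r$ there are infinitely many pairwise nonisomorphic simple
$3$-uniform graphs that are unsatisfiable, have only totally satisfiable
proper subgraphs, and admit no $3$-reduction with at most $r$ edges on its
left side.
\end{thm}

\begin{proof}
Let $\gamma>\max(r,2)$, and take a $3$-uniform graph of girth at least
$\gamma$ and chromatic number at least $19$. It has a subgraph of minimum
degree at least $18$, since otherwise greedy coloring would need only $18$
colors. If this subgraph has $n$ vertices, it has at least $6n$ edges. With
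uniformly random signs, its expected number of models is at most
$2^n(7/8)^{6n}<1$, so it is unsatisfiable.

Let $\g G$ be a minimal unsatisfiable subgraph. It has no vertex of degree
one. By Lemma~\ref{lem-hall} it is not a forest, so it has at least
$\gamma$ edges. Since $\gamma$ is arbitrary, it suffices to show that no
$3$-reduction $\g g\rw\bigcup_i\g h_i$ with $m=|\g g|\le r$ applies to
$\g G$.

Suppose one does. Then $\g g$ is a forest. Its interior vertices have the
same degrees as in $\g G$, so Lemma~\ref{lem-forest} applies. By
Lemma~\ref{lem-hall} and Corollary~\ref{cor-free},
$\cP(\g g)=\bigcup_i\cP(\g h_i)$. By Lemma~\ref{lem-forest}(1), some Cnf
$y$ on some $\g h_i$ has the same trace as $x_{\g g}$.
Lemma~\ref{lem-forest}(2) now rules out case (a).

In case (b), each clause of $y$ has at most three variables, all on the
boundary, and is implied by $x_{\g g}$. By Lemma~\ref{lem-hall}, it is a
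clause of $x_{\g g}$. Some clause of $x_{\g g}$ contains an interior
vertex, so $y$ has fewer than $m$ distinct clauses. After removing
repetitions, this again contradicts Lemma~\ref{lem-forest}(2).
\end{proof}

Thus every finite list of $3$-reductions leaves infinitely many irreducible
minimal unsatisfiable graphs. The theorem makes no claim about rules that
create larger edges, such as smoothing two triangles with one common vertex
into an edge of size four.

\section{Rewriting in triangulations}\label{sec-tri}

The triangles through a vertex $v$ of a triangulated surface form a
\emph{wheel} $\g W_d$ or, if $v$ is on the border of the surface, a
\emph{fan} $\g F_d$. These are obtained by adding $v$ to every edge of a
cycle or a path with $d$ edges, respectively. Let $B$ be the vertex set of
that cycle or path. Call the wheel or fan \emph{eliminable} if it can be
validly rewritten to a union of graphs without interior vertices. Edges of
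any size and multiplicity are allowed in these graphs.

Karve and Hirani give such rules for $\g F_1$, $\g F_2$ and $\g W_3$, and
ask for the rule for four or more triangles around a vertex. We show that
there is none.

\subsection{Cnfs on paths}

Consider a Cnf on a disjoint union of paths with edges of size two. Any
assignment to at most one vertex of each path extends to a model: move
outward from that vertex and satisfy each clause by its new vertex. We call
this the \emph{extension property}.

It follows that a Cnf on a path with ends $a$ and $c$ has no model with
$a=c=0$ if and only if it is a \emph{chain}
\[
  (a\vee l_1)\wedge(\neg l_1\vee l_2)\wedge\dots\wedge(\neg l_t\vee c),
\]
where the $l_i$ are literals of the inner vertices. For $t=0$ this means
$a\vee c$. Indeed, a negative literal at an end, or an inner vertex with
the same sign twice, lets us satisfy and delete clauses so as to separate
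$a$ from $c$. A chain has exactly one model with $(a,c)=(0,1)$, in which
all the $l_i$ are true. It has exactly one with $(a,c)=(1,0)$, in which
they are all false.

A Cnf on a wheel or fan splits the link into two \emph{classes} according
to the sign of $v$. It blocks a point exactly when that point falsifies the
Cnfs on both classes. If a class is empty, nothing is blocked. Otherwise
both classes are disjoint unions of paths. So wheels and fans are free.

\subsection{Wheels and fans}

\begin{thm}\label{thm-wheel}
The wheel $\g W_d$, $d\ge3$, is eliminable if and only if $d=3$. The fan
$\g F_d$, $d\ge1$, is eliminable if and only if $d\le2$.
\end{thm}

\begin{proof}
The fan $\g F_1$ has the profile of the empty graph, and $\g F_2$ can be
smoothed. In $\g W_3$ one class has at most one edge, and any clause on a
link edge is implied by a suitable Cnf on the other two. So $\g W_3$ has
the profile of the union of its three link edges. These are the rules of
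\cite{KH21}.

Suppose that a larger wheel or fan $\g g$ can be validly rewritten to
$\bigcup_i\g h_i$, where no $\g h_i$ has an interior vertex. By
Corollary~\ref{cor-free}, $\cP(\g g)=\bigcup_i\cP(\g h_i)$. Hence every
maximal $S\in\cP(\g g)$ equals $\bl(w)$ for a Cnf $w$ on some $\g h_i$.
This set is the union of the subcubes $\bl(C)$ over the clauses $C$ of $w$.
Moreover, every change of signs in $w$ gives a blocked set in $\cP(\g g)$.
We find a change of signs for which this fails.

\smallskip
\emph{Wheels with $d\ge4$.} Let $a,b,c$ be consecutive vertices of the
link, and let $u$ be the nonempty tuple of the other $d-3$ vertices. Write
points as $(a,c,b,u)$, and let $Q=\{a=c=0\}$. If a Cnf on $\g W_d$ blocks
$Q$, then by the extension property each class contains a path from $a$ to
$c$. So the classes are the two such paths, and both carry chains. The
blocked sets of Cnfs on $\g W_d$ that contain $Q$ are therefore exactly
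\[
  S(\beta,\eta)=Q\ \cup\ \{(0,1,\beta,u)\mid u\ne\eta\}\ \cup\
  \{(1,0,1-\beta,u)\mid u\neq\overline\eta\},
\]
where $\beta\in\{0,1\}$, $\eta\in\{0,1\}^{d-3}$, and $\overline\eta$ is the
complementary tuple. They all have the same size, so each is maximal. None
contains a point with $a=c=1$.

Choose $w$ with $\bl(w)=S(0,\mathbf0)$. Every subcube $\bl(C)$ meets $Q$.
Otherwise we could change the signs of $C$ to block a point with $a=c=1$
while keeping $Q$ blocked.

Let $w_1$ consist of the clauses that block a point with $(a,c)=(0,1)$.
Such a clause omits $c$, because its subcube meets $Q$. It contains $a$,
because it blocks no point with $a=c=1$. Define $w_2$ in the same way for
$(a,c)=(1,0)$. It follows that
\[
  \bl(w_1)=\{a=0,\ b=0,\ u\ne\mathbf0\},\qquad
  \bl(w_2)=\{c=0,\ b=1,\ u\ne\mathbf1\}.
\]
In particular, $w_1$ and $w_2$ are disjoint. The points
$(0,0,0,\mathbf0)$ and $(0,0,1,\mathbf1)$ of $Q$ must be blocked by clauses
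$C_0$ and $C_1$, respectively, outside $w_1$ and $w_2$.

Complement all literals of the variables $u$ in $w_2$ and in $C_1$. This
leaves $C_0$ unchanged: if $C_0$ and $C_1$ are the same clause, that clause
contains none of these variables. The new Cnf blocks
\[
  \{a=0,\ b=0,\ u\ne\mathbf0\},\quad \{c=0,\ b=1,\ u\ne\mathbf0\},\quad
  (0,0,0,\mathbf0),\quad(0,0,1,\mathbf0).
\]
These cover $Q$, so they all lie in one set $S(\beta,\eta)$. The first set
forces $\eta=\mathbf0$, and the second forces $\overline\eta=\mathbf0$.
This is a contradiction.

\smallskip
\emph{Fans with $d\ge3$.} Let the link be the path $u_0u_1\cdots u_d$. For
$2\le j\le d$, let $\g F_j$ consist of the first $j$ triangles, and put
$Q_j=\{u_0=u_1=u_j=0\}$. If a Cnf on $\g F_j$ blocks $Q_j$, each class
contains a path joining two of $u_0,u_1,u_j$. So one class is the clause
$u_0\vee u_1$, and the other is a chain from $u_1$ to $u_j$. The resulting
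blocked sets are
\begin{equation}\label{eq-fan}
  \{u_0=u_1=0,\ (u_2,\dots,u_j)\neq\eta\},
\end{equation}
where $\eta$ is any tuple whose last entry is $1$. Again each is maximal.

Choose $w$ whose blocked set is \eqref{eq-fan} with $j=d$ and
$\eta=\mathbf1$. Every subcube $\bl(C)$ meets $Q_d$, since otherwise we
could change the signs of $C$ to block a point with $u_0=1$ while keeping
$Q_d$ blocked. So the clauses that block a point with $u_d=1$ omit $u_d$.
Together they block exactly
\[
  T=\{u_0=u_1=0,\ (u_2,\dots,u_{d-1})\ne\mathbf1\}.
\]
The point $(0,0,1,\dots,1,0)$ is not in $T$, so it is blocked by a further
clause. Change the signs of that clause to block the all-ones point. It
follows that some Cnf $x$ on $\g F_d$ blocks both $T$ and the all-ones
point.

The last clause of $x$ can always be satisfied by $u_d$, and membership in
$T$ does not depend on $u_d$. So $x|\g F_{d-1}$ already blocks $T$, which
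contains $Q_{d-1}$. By \eqref{eq-fan}, its classes are $u_0\vee u_1$ and
the chain in which all the $l_i$ are positive. The all-ones point satisfies
both. The last clause of $x$ joins only one class, so this point is not
blocked, a contradiction.
\end{proof}

\section{Conclusion and future directions}\label{sec-conc}

The profiles of graphs are exactly the nonempty families closed under
subsets and folds. As a result, the validity of a rewrite rule in all
contexts is equivalent to a finite condition on traces. This condition
certifies every valid rule, and it can also show that no rule of a given
form exists.

\subsection{Future directions}

Our separating contexts are simple and $3$-uniform, but they need not lie
on a surface. It would be interesting to characterize the rules that are
valid only among triangulations of a fixed surface. Theorem~\ref{thm-wheel}
does not exclude additional rules of that kind. Two other questions are to
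list the eliminable stars with arbitrary links, and to decide whether
Theorem~\ref{thm-irr} extends to rules that create edges of size greater
than three.

\begin{thebibliography}{99}

\bibitem{AL} R.~Aharoni and N.~Linial, Minimal non-two-colorable
hypergraphs and minimal unsatisfiable formulas, \emph{J. Combin. Theory
Ser. A} 43 (1986), 196--204.

\bibitem{ACPS} S.~Arnborg, B.~Courcelle, A.~Proskurowski and D.~Seese, An
algebraic theory of graph reduction, \emph{J. ACM} 40 (1993), 1134--1164.

\bibitem{vB} R.~van Bevern, R.~G. Downey, M.~R. Fellows, S.~Gaspers and
F.~A. Rosamond, Myhill--Nerode methods for hypergraphs, arXiv:1211.1299.

\bibitem{DP} M.~Davis and H.~Putnam, A computing procedure for
quantification theory, \emph{J. ACM} 7 (1960), 201--215.

\bibitem{EH} P.~Erd\H{o}s and A.~Hajnal, On chromatic number of graphs and
set-systems, \emph{Acta Math. Acad. Sci. Hungar.} 17 (1966), 61--99.

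\bibitem{JW} B.~M.~P. Jansen and J.~J.~H.~M. Wulms, Lower bounds for
protrusion replacement by counting equivalence classes, arXiv:1609.09304.

\bibitem{KH20} V.~Karve and A.~N. Hirani, The complete set of minimal
simple graphs that support unsatisfiable 2-CNFs, \emph{Discrete Appl.
Math.} 283 (2020), 123--132.

\bibitem{KH21} V.~Karve and A.~N. Hirani, GraphSAT -- a decision problem
connecting satisfiability and graph theory, arXiv:2105.11390.

\bibitem{St} L.~J. Stockmeyer, The polynomial-time hierarchy,
\emph{Theoret. Comput. Sci.} 3 (1976), 1--22.

\bibitem{Sz} S.~Szeider, Generalizations of matched CNF formulas,
\emph{Ann. Math. Artif. Intell.} 43 (2005), 223--238.

\bibitem{To} C.~A. Tovey, A simplified NP-complete satisfiability problem,
\emph{Discrete Appl. Math.} 8 (1984), 85--89.

\bibitem{Wr} C.~Wrathall, Complete sets and the polynomial-time hierarchy,
\emph{Theoret. Comput. Sci.} 3 (1976), 23--33.

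\end{thebibliography}

\end{document}
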